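\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\title{Concavity of the Mean-Field Ising Magnetization:\\ A Short Proof by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Influence maximization in an Ising network asks how a limited external field should be distributed to produce the largest magnetization. Lynn and Lee proved that the mean-field (MF) objective is smooth and concave whenever the network is strongly-connected and has a stable non-negative steady-state. We give a short proof of this theorem. It starts from the greatest steady-state, which lies above every vector that the mean-field map moves upward. An average of two non-negative steady-states is such a vector for the averaged field, and this already proves concavity. The proof needs no Hessian, susceptibility formula, contraction mapping, continuation argument, or Perron--Frobenius theory, and it applies to every directed network with non-negative weights. We also obtain short proofs of the accompanying results on the structure of steady-states.
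\end{abstract}

\section{Introduction}

When the members of a social network repeatedly adjust their opinions to one another, an outside campaign acts by moving the equilibrium of the whole system. Lynn and Lee \cite{LL16} modeled such a campaign as an external field applied to an Ising ferromagnet. Their main theorem \cite[Theorem 4]{LL16} gives conditions under which the mean-field magnetization is smooth and concave in the field, so that gradient ascent finds a globally optimal campaign. Their proof follows a stable steady-state as the field grows, using the non-negativity of the susceptibility. It shows that this steady-state is the largest by a contraction argument with specially chosen matrix norms, and it obtains concavity by computing and factoring a Hessian. Later work has treated higher-order approximations, coarse-grained networks, and the exact model \cite{LL18,GJ,CM}, but we know of no other proof of the theorem.

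We instead define the greatest steady-state for all fields at once and deduce its properties by comparison. The tools are classical. The construction is that of Knaster and Tarski \cite{Tarski}. Concavity has long been used to prove uniqueness of positive fixed points \cite{Kras,Amann,Kennan}, and the link between stable and extremal solutions is familiar from elliptic equations \cite{Dupaigne}. Two works are especially close in method. Eisenberg and Noe \cite{EN} obtain the clearing vector of a financial network from Tarski's theorem, characterize it by relaxing an equation to an inequality, and show that it is concave in the cash flows. Koehler \cite{Koehler} combines monotonicity and concavity to analyze mean-field iteration and belief propagation for symmetric ferromagnets in non-negative fields, and computes the optimal belief propagation fixed point by convex programming. His mean-field concavity lemma concerns the free energy as a function of the state. The theorem here concerns the state as a function of the field, and it allows directed couplings and fields of mixed sign. From \cite{LL16} we keep two elementary observations: the mean-field map is monotone, and its Jacobian decreases as a non-negative steady-state increases.

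This paper makes two contributions:
\begin{enumerate}
\item We prove the main theorem of \cite{LL16} in full, without its connectivity assumption (Section 4). The complete proof consists of Appendices A.2 and B.1. It quotes only the implicit function theorem and the fact that a matrix has spectral radius below one exactly when its powers tend to zero.
\item We use the same method to recover the other three theorems of \cite{LL16}, correcting one boundary case (Sections 3 and 4.1). The main proof does not depend on them.
\end{enumerate}
Theorems 3--6 carry the same numbers as their counterparts in \cite{LL16}. No result of that paper is assumed.

\section{The mean-field influence maximization problem}

A network of $n$ individuals is described by a coupling matrix $J\in\mathbb{R}^{n\times n}_{\ge 0}$, which need not be symmetric, and an interaction strength $\beta>0$. Under a total external field $\bm g\in\mathbb{R}^n$, the \textit{mean-field map} is
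\begin{equation}
\bm f_{\bm g}(\bm x)=\tanh\left[\beta(J\bm x+\bm g)\right].
\end{equation}
It is non-decreasing in both $\bm x$ and $\bm g$, and it takes values in $X=[-1,1]^n$. Its fixed points are the \textit{steady-states} at $\bm g$. At a steady-state $\bm x$, the Jacobian of $\bm f_{\bm g}$ is the non-negative matrix
\begin{equation}
\label{Jac}
A(\bm x)=\beta\,\diag(1-x_1^2,\dots,1-x_n^2)\,J,
\end{equation}
and $\bm x$ is \textit{stable} if the spectral radius satisfies $\rho(A(\bm x))<1$. The \textit{MF magnetization} $M^{MF}(\bm g)$ is the largest value of $\sum_i x_i$ over the steady-states at $\bm g$.

\textbf{Definition 1.} (\textit{MF-IIM} \cite{LL16}) For an initial field $\bm b\in\mathbb{R}^n$ and a budget $H>0$, the mean-field Ising influence maximization problem is to maximize $M^{MF}(\bm b+\bm h)$ over $\mathcal F_H=\{\bm h\ge 0:\sum_i h_i=H\}$.

\paragraph{Notation.} Scalar functions act on vectors component by component. Inequalities between vectors or matrices, including strict ones, are required in every component.

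\section{The greatest steady-state of the MF Ising model}

A system may have many steady-states, but one of them lies above all the others. It also lies above every solution of the corresponding inequality, which is what makes it easy to estimate.

\textbf{Lemma 2. (Knaster--Tarski)}
\textit{For every field $\bm g$ there is a steady-state $\bm m(\bm g)$ such that, for all $\bm x\in X$,}
\begin{equation}
\label{comp}
\bm x\le \bm f_{\bm g}(\bm x)\quad\Longrightarrow\quad \bm x\le\bm m(\bm g).
\end{equation}
\textit{In particular, $\bm m(\bm g)$ is the greatest steady-state at $\bm g$, and $M^{MF}(\bm g)=\sum_i m_i(\bm g)$.}

The proof takes a few lines and is given in Appendix A.2. As a first application, we locate the phase transition at $\beta_c=1/\rho(J)$, where $1/0=\infty$.

\textbf{Theorem 3.}
\textit{If $\beta<\beta_c$, each field has exactly one steady-state, and it is stable. Now let $J$ be strongly-connected and $\bm g=0$. At $\beta=\beta_c$, the only steady-state is $0$. For $\beta>\beta_c$, we have $\bm m(0)>0$, the steady-states $\pm\bm m(0)$ are stable, and both tend to $0$ as $\beta\downarrow\beta_c$.}

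\textit{Proof sketch.} Below $\beta_c$, iterating the mean-field map erases any gap between steady-states. Above $\beta_c$, a small multiple of the Perron eigenvector of $J$ satisfies the hypothesis of Eq.~(\ref{comp}) strictly. The full proof is in Appendix B.2.

\section{Smoothness and concavity of MF-IIM}

We now state the main theorem. The network is arbitrary, and $\bm b$ may have negative components.

\textbf{Theorem 4.}
\textit{Suppose that there is a stable non-negative steady-state $\bm a$ at the field $\bm b$, and let $Q=\{\bm g:\bm g\ge\bm b\}$. Then:}
\begin{enumerate}
\item[(i)] \textit{For each $\bm g\in Q$, the steady-state $\bm m(\bm g)$ is non-negative and stable.}
\item[(ii)] \textit{It is the only steady-state at $\bm g$ with these two properties. In particular, $\bm m(\bm b)=\bm a$.}
\item[(iii)] \textit{Every component of $\bm m$ is concave on $Q$.}
\item[(iv)] \textit{The map $\bm m$ is smooth ($C^\infty$) on an open set containing $Q$.}
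\end{enumerate}
\textit{Thus $\bm m$ is the branch of stable non-negative steady-states through $\bm a$, and for every budget $H$, the objective $M^{MF}(\bm b+\bm h)=\sum_i m_i(\bm b+\bm h)$ is smooth and concave in $\bm h\in\mathcal F_H$.}

\textit{Proof sketch.} Eq.~(\ref{comp}) gives $\bm m(\bm g)\ge\bm a$, and hence (i). On $[0,\infty)$, the graph of $\tanh$ lies below its tangents, which gives (ii), and above its chords, which gives (iii). Part (iv) comes from the implicit function theorem. The full proof is in Appendix B.1.

\textit{Remark.} The symmetry $(\bm x,\bm g)\mapsto(-\bm x,-\bm g)$ gives the companion statement in \cite{LL16}. A stable non-positive steady-state is the least steady-state, and it extends to a smooth convex branch as the field decreases.

\textit{Remark.} Under the hypothesis of Theorem 4, MF-IIM is equivalent to the explicit convex program
\begin{equation}
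\max\Big\{\sum_i x_i \;:\; \bm h\in\mathcal F_H,\ \ \bm x\in[0,1)^n,\ \ \artanh\bm x\le\beta(J\bm x+\bm b+\bm h)\Big\}.
\end{equation}
Indeed, for fixed $\bm h$, the vector $\bm m(\bm b+\bm h)$ is feasible by (i), and it dominates every feasible $\bm x$ by Eq.~(\ref{comp}).

\subsection{When a stable non-negative steady-state exists}

Theorem 4 shows that its own hypothesis survives an increase in the field, which is the first half of \cite[Theorem 5]{LL16}. The second half concerns an increase in the interaction strength.

\textbf{Theorem 5.}
\textit{Fix $\bm g$, and let $\bm a>0$ be a stable steady-state at strength $\beta_0$. For all $\beta\ge\beta_0$, the greatest steady-state is positive, is the unique stable non-negative steady-state, and depends smoothly on $\beta$.}

For non-negative fields on a strongly-connected network, the hypothesis fails at only one point.

\textbf{Theorem 6.}
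\textit{Let $J$ be strongly-connected and $\bm g\ge0$. A stable non-negative steady-state exists if and only if $(\bm g,\beta)\ne(0,\beta_c)$.}

Both theorems are proved in Appendix B.2.

\textit{Remark.} The statement of \cite[Theorem 6]{LL16} omits the exceptional point. This does not affect MF-IIM with $\bm b\ge0$, since $\bm b+\bm h\neq0$ for $\bm h\in\mathcal F_H$.

\section{Conclusions}

The MF magnetization inherits its concavity directly from $\tanh$, through the comparison in Eq.~(\ref{comp}). Stability serves to identify the given steady-state with the greatest one and to make it smooth. Connectivity enters only in the description of the phase transition. It would be interesting to know whether a similar comparison applies to the higher-order approximations in \cite{LL18}, whose update maps need not be monotone.

\section*{Appendix A: Preliminaries}

\subsection*{A.1\quad Two standard facts}

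\textit{Matrix powers.} A square matrix $A$ satisfies $\rho(A)<1$ if and only if $A^k\to0$ \cite[Theorem 5.6.12]{HJ}.

\textit{Implicit function theorem.} Let $\bm F(\bm x,\bm p)$ be smooth, with $\bm F(\bm x_0,\bm p_0)=0$ and $\partial_{\bm x}\bm F(\bm x_0,\bm p_0)$ invertible. Then there are open sets $U\ni\bm p_0$ and $V\ni\bm x_0$ and a smooth map $\bm y:U\to V$ such that, for each $\bm p\in U$, the point $\bm y(\bm p)$ is the unique zero of $\bm F(\cdot,\bm p)$ in $V$.

\subsection*{A.2\quad The existence of a greatest steady-state}

\textit{Proof (Lemma 2).}
The set $S=\{\bm x\in X:\bm x\le\bm f_{\bm g}(\bm x)\}$ contains $(-1,\dots,-1)$. Let $\bm m\in X$ be its component-wise supremum, so that Eq.~(\ref{comp}) holds. Every $\bm x\in S$ satisfies $\bm x\le\bm f_{\bm g}(\bm x)\le\bm f_{\bm g}(\bm m)$, and hence $\bm m\le\bm f_{\bm g}(\bm m)$. Applying $\bm f_{\bm g}$ to this inequality shows that $\bm f_{\bm g}(\bm m)\in S$, and hence $\bm f_{\bm g}(\bm m)\le\bm m$. Thus $\bm m$ is a steady-state. \hfill$\square$

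\section*{Appendix B: Proofs}

\subsection*{B.1\quad Theorem 4}

\textit{Proof (Theorem 4).}
If $\bm x$ is a non-negative steady-state at $\bm g$, then $\beta(J\bm x+\bm g)=\artanh\bm x\ge0$. All arguments of $\tanh$ in (ii) and (iii) therefore lie in $[0,\infty)$, where $\tanh$ is concave.

(i) \textit{Stability.} For $\bm g\in Q$ we have $\bm a=\bm f_{\bm b}(\bm a)\le\bm f_{\bm g}(\bm a)$, so Eq.~(\ref{comp}) gives $\bm m(\bm g)\ge\bm a\ge0$. By Eq.~(\ref{Jac}), $0\le A(\bm m(\bm g))\le A(\bm a)$. Hence $0\le A(\bm m(\bm g))^k\le A(\bm a)^k\to0$, and $\bm m(\bm g)$ is stable.

(ii) \textit{Uniqueness.} Let $\bm x$ be a stable non-negative steady-state at $\bm g$, and put $\bm d=\bm m(\bm g)-\bm x\ge0$. Since $\tanh$ lies below its tangents,
\begin{equation}
\bm d=\bm f_{\bm g}(\bm x+\bm d)-\bm f_{\bm g}(\bm x)\le A(\bm x)\bm d.
\end{equation}
Because $A(\bm x)\ge0$, we may iterate to get $0\le\bm d\le A(\bm x)^k\bm d\to0$. Thus $\bm x=\bm m(\bm g)$.

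(iii) \textit{Concavity.} For $\bm g_0,\bm g_1\in Q$ and $t\in[0,1]$, put $\bm g=(1-t)\bm g_0+t\bm g_1$ and $\bm x=(1-t)\bm m(\bm g_0)+t\bm m(\bm g_1)$. Since $\tanh$ lies above its chords,
\begin{equation}
\bm x=(1-t)\bm f_{\bm g_0}(\bm m(\bm g_0))+t\bm f_{\bm g_1}(\bm m(\bm g_1))\le\bm f_{\bm g}(\bm x).
\end{equation}
Eq.~(\ref{comp}) gives $\bm x\le\bm m(\bm g)$, which is the definition of concavity.

(iv) \textit{Smoothness.} Fix $\bm g\in Q$. By (i), $I-A(\bm m(\bm g))$ is invertible, so the implicit function theorem applies to $\bm x-\bm f_{\bm g}(\bm x)$. It gives an open set $V\ni\bm m(\bm g)$ in which each field $\bm g'$ near $\bm g$ has exactly one steady-state $\bm y(\bm g')$, with $\bm y$ smooth. Let $\bm z$ be any limit point of $\bm m(\bm g')$ as $\bm g'\to\bm g$. By continuity of the mean-field map, $\bm z$ is a steady-state at $\bm g$, so $\bm z\le\bm m(\bm g)$. Also $\bm m(\bm g')\ge\bm y(\bm g')\to\bm m(\bm g)$, so $\bm z\ge\bm m(\bm g)$. As $X$ is compact, it follows that $\bm m(\bm g')\to\bm m(\bm g)$. For all $\bm g'$ near $\bm g$ we therefore have $\bm m(\bm g')\in V$, and so $\bm m(\bm g')=\bm y(\bm g')$.

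The assertion about $M^{MF}$ follows from Lemma 2 by summing components, since $\bm b+\mathcal F_H\subset Q$. \hfill$\square$

\subsection*{B.2\quad Theorems 3, 5, and 6}

For the results on strongly-connected networks we use the Perron--Frobenius theorem in the following form \cite[Section 8.4]{HJ}. If $J\ge0$ is irreducible and non-zero, then $\rho(J)$ is an eigenvalue with positive right and left eigenvectors $\bm v$ and $\bm w$, and $\rho(B)<\rho(J)$ whenever $0\le B\le J$ and $B\ne J$. We also need a criterion for stability.

\textbf{Lemma 7.}
\textit{If $0\le\bm x<\bm f_{\bm g}(\bm x)$ for some $\bm x$, then $\bm m=\bm m(\bm g)$ is positive and stable.}

\textit{Proof.}
Eq.~(\ref{comp}) gives $\bm m\ge\bm x$, so $\bm m=\bm f_{\bm g}(\bm m)\ge\bm f_{\bm g}(\bm x)>\bm x\ge 0$. Put $\bm d=\bm m-\bm x>0$. The arguments of $\tanh$ in $\bm f_{\bm g}(\bm x)$ and $\bm f_{\bm g}(\bm m)$ are positive, so the tangent bound at $\bm m$ gives
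\begin{equation}
\bm x<\bm f_{\bm g}(\bm x)\le\bm m-A(\bm m)\bm d.
\end{equation}
Thus $A(\bm m)\bm d\le q\bm d$ for some $q\in(0,1)$, and $A(\bm m)^k\bm d\le q^k\bm d\to0$. Since $A(\bm m)\ge0$ and $\bm d>0$, this forces $A(\bm m)^k\to0$. \hfill$\square$

\textit{Proof (Theorem 3).}
Let $\beta<\beta_c$, so that $(\beta J)^k\to0$. For any steady-state $\bm x$, the gap $\bm d=\bm m(\bm g)-\bm x\ge0$ satisfies $\bm d\le\beta J\bm d$, because $\tanh$ is $1$-Lipschitz. Iterating gives $\bm d=0$. Stability follows from $0\le A(\bm x)\le\beta J$.

Now let $J$ be strongly-connected and $\bm g=0$, and write $\bm m=\bm m(0)$. Since $0$ is a steady-state, $\bm m\ge0$. The negative of a steady-state is a steady-state with the same Jacobian. At $\beta=\beta_c$, the vector $\bm u=\beta_cJ\bm m\ge0$ satisfies
\begin{equation}
\bm w^T(\bm u-\tanh\bm u)=\bm w^T\bm m-\bm w^T\bm m=0.
\end{equation}
As $\tanh s<s$ for $s>0$, we get $\bm u=0$ and $\bm m=0$. Every steady-state $\bm x$ satisfies $\pm\bm x\le\bm m$, and so vanishes.

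For $\beta>\beta_c$ and small $\epsilon>0$, we have $\bm f_0(\epsilon\bm v)=\tanh[(\beta/\beta_c)\epsilon\bm v]>\epsilon\bm v$. By Lemma 7, $\bm m$ is positive and stable, and hence $-\bm m$ is stable too. Finally, every limit point of $\bm m$ as $\beta\downarrow\beta_c$ is a steady-state at $\beta_c$, so $\bm m\to0$. \hfill$\square$

\textit{Proof (Theorem 5).}
At $\beta_0$, the greatest steady-state is $\bm a$ by Theorem 4(ii). Since $\bm a>0$, we have $J\bm a+\bm g>0$, and so $\bm a<\tanh[\beta(J\bm a+\bm g)]$ for all $\beta>\beta_0$. Lemma 7 gives positivity and stability, and Theorem 4(ii) then gives uniqueness. Smoothness follows from the proof of Theorem 4(iv), with $\beta$ as the parameter in place of the field. \hfill$\square$

\textit{Proof (Theorem 6).}
If $\beta\ne\beta_c$, then $\bm m(0)\ge0$ is stable by Theorem 3, and Theorem 4(i) applies with $\bm b=0$. Let $\beta=\beta_c$. If $\bm g=0$, the only steady-state is $0$, which is not stable because $\rho(A(0))=1$. If $\bm g\ne0$, then $0\le\bm f_{\bm g}(0)\ne0$, so $\bm m(\bm g)$ is non-negative and non-zero. No row of $J$ vanishes, so $0\le A(\bm m(\bm g))\le\beta_cJ$ and $A(\bm m(\bm g))\ne\beta_cJ$. Hence $\rho(A(\bm m(\bm g)))<1$. \hfill$\square$

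\end{document}
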